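# Ranking with CART under Infinite-Variance Noise: An Oracle Inequality and the Exact Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree ranks observations by their fitted values. Luo and Li (2024) proved an oracle inequality for this ranking when the tree is grown by CART and the noise is Gaussian. We prove an oracle inequality for the same, unmodified algorithm when the noise has tail index $p\in(1,2)$, so that its variance may be infinite, and we give a matching lower bound. For $N$ observations, $d\gtrsim\log N$ features and additive signals of bounded variation, the worst-case ranking regret at the best depth has exact order
$$\Big[\log\Big(e+\frac{N^{p-1}\log N}{d^{p/2}}\Big)\Big]^{-1/2}.$$
Hence CART can be tuned to rank consistently, uniformly over designs and signals, if and only if $d=o(N^{2-2/p}\log^{2/p}N)$. Polynomially below this threshold the regret is of order $(\log N)^{-1/2}$, compared with $(\log N)^{-1/4}$ in the earlier Gaussian bound. The main tool is a design-free bound on the number of levels of a tree that outliers can consume.

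## 1. Introduction

### 1.1 Tree-based rankings

Sorting by an estimated regression function is a standard way to rank (Cossock and Zhang, 2006; Clémençon et al., 2008). Luo and Li (2024) studied the ranking induced by a CART tree of depth $K$ (Breiman et al., 1984). For Gaussian noise and regression function $f$, their oracle inequality bounds the probability that the ranking regret exceeds $\varepsilon$ by
$$\frac{1024}{\varepsilon^{4}}\inf_{g}\Big\{\|f-g\|^2+\frac{\|g\|_{\rm TV}^2}{K+3}+C\,\frac{2^K\log^2N\log(Nd)}{N}\Big\}\tag{1}$$
plus an entropy term, where $g$ ranges over additive functions. The resulting regret is of order $K^{-1/4}$. They list non-Gaussian errors among their directions for future work.

The ranking criterion involves only conditional means, so it remains meaningful when the noise has infinite variance. CART, however, chooses its splits by least squares, and it may spend all of its depth on outliers. In this paper we determine when that happens. Theorem 5 is an oracle inequality in which $K$ is replaced by an explicit effective depth. Theorem 7 shows that the resulting rate is exact for every noise law with tails of order $u^{-p}$, $1<p<2$, including throughout the critical range of $d$.

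Section 2 fixes notation. Section 3 counts the local splits that outliers can control. Section 4 turns this count into global ranking bounds, and Section 5 discusses what remains open. The proofs are in the appendices.

### 1.2 Tree regressions and noise assumptions

Scornet et al. (2015) proved consistency for additive models with Gaussian noise. Klusowski and Tian (2024), on whose work (1) rests, obtained squared error of order $1/K$ for arbitrary designs and light-tailed noise, with $d$ growing almost exponentially. Faster rates hold under a sufficient impurity decrease condition. They were proved for noise with moments of high order (Chi et al., 2022), bounded noise (Mazumder and Wang, 2023) and sub-Gaussian responses (Xu, Cai and Tan, 2026). Xu, Ghosh and Tan (2026) study trees that minimize the empirical risk globally, so greedy splitting plays no part there.

We know of no earlier risk bound for greedy CART under infinite variance. We use the impurity inequality and the recursion of Klusowski and Tian. Their training-error argument does not extend directly, because under infinite variance a few outliers can reduce the training error by more than the whole signal does.

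### 1.3 End cuts and lower bounds

The tendency of CART to cut near the edge of a node is classical (Breiman et al., 1984; Ishwaran, 2015). Cattaneo et al. (2022) showed that it harms pointwise accuracy. In our lower bound, cuts that remove few observations use up the depth and spoil the ranking of almost the whole sample. The proof also uses the fact that a shallow tree explains little of a sum of many variables, an idea found in O'Donnell and Servedio (2007) and Tan et al. (2022).

## 2. Rankings and Partitions

### 2.1 Notation

We observe
$$y_i=f(x_i)+\epsilon_i,\qquad x_i\in\mathbb R^d,\quad i\in[N]=\{1,\dots,N\},\quad N\ge3.$$
The design is fixed and arbitrary unless stated otherwise. The errors are independent with mean zero, so $f$ is the Bayes scoring function. For $1<p<\infty$ the tail condition is
$$\mathbb P(|\epsilon_i|>\sigma u)\le u^{-p}\quad\text{for all }u>0,\ i\in[N].\tag{$T_p$}$$
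Condition $(T_\infty)$ means that $\mathbb Ee^{\lambda\epsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$ and $i$.

We identify a function with its vector of values on the design. We write $\|v\|_1=N^{-1}\sum_i|v_i|$, $\|v\|_N^2=N^{-1}\sum_iv_i^2$ and $\langle v,w\rangle=\sum_iv_iw_i$. The class $\mathcal G$ consists of the functions $g(x)=\sum_jg_j(x^{(j)})$ with components of bounded variation. The quantity $\|g\|_{\rm TV}$ is the infimum of $\sum_j{\rm TV}(g_j)$ over such representations.

The ranking criterion used by Luo and Li for a permutation $r$ is
$$\mathbf T(r)=\frac{2}{N(N-1)}\sum_{i<i'}\big(f_{r(i)}-f_{r(i')}\big).$$
It is maximized by a permutation $r_B$ that sorts $f$ in decreasing order. We need the $L^1$ form of the usual plug-in comparison (cf. Cossock and Zhang, 2006).

**Lemma 1.** (Plug-in comparison) *If $r$ sorts $v\in\mathbb R^N$ in decreasing order, with any treatment of ties, then $\mathbf T(r_B)-\mathbf T(r)\le4\|f-v\|_1$.*

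*Proof.* See Appendix A.

Taking $v$ constant shows that every permutation $r$ and every $g\in\mathcal G$ satisfy
$$\mathbf T(r_B)-\mathbf T(r)\le4\big(\|f-g\|_N+\|g\|_{\rm TV}\big).\tag2$$

### 2.2 Recursive partition by CART

A node is a set $t\subseteq[N]$. A split divides it into two nonempty children $A,A'$ by thresholding one coordinate. To a split we attach the unit vector
$$\psi=\sqrt{\frac{|A||A'|}{|t|}}\Big(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_{A'}}{|A'|}\Big).$$
The split lowers the within-node sum of squares of a vector $v$ by $\langle v,\psi\rangle^2$.

CART starts from $[N]$. At every node of depth less than $K$ that admits a split, it chooses one maximizing $|\langle y,\psi\rangle|$, with any rule for ties. The fit is $\hat f=\Pi y$, where $\Pi$ averages over the leaves. The permutation $r_{c,K}$ sorts $\hat f$, with ties ordered uniformly at random. Its regret is
$$\mathcal R_K=\mathbf T(r_B)-\mathbf T(r_{c,K}).$$

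Let ${\rm Var}_t$ and ${\rm Cov}_t$ denote the empirical variance and covariance on $t$. The next lemma is the step behind Lemma 4.1 of Klusowski and Tian (2024).

**Lemma 2.** (Covariance with an additive function) *If $t$ admits a split, $v\in\mathbb R^N$ and $g\in\mathcal G$, then*
$$|t|\,|{\rm Cov}_t(v,g)|\le\|g\|_{\rm TV}\max\Big|\sum_{i\in A}(v_i-\bar v_t)\Big|\le\frac{\|g\|_{\rm TV}}2\sqrt{|t|}\,\max|\langle v,\psi\rangle|,$$
*where both maxima run over the splits of $t$.*

*Proof.* See Appendix A.

## 3. Local Splits under Heavy Tails

For $1<p<2$ put
$$\kappa=1-\frac1p,\qquad\Lambda=\frac{d^{p/2}}{N^{p-1}},\qquad S(A)=\sum_{i\in A}\epsilon_i.$$
The following order-of-magnitude calculation explains $\Lambda$. It is not used in the proofs.

**Example 1.** (Exposed outliers) Suppose the $d\le N$ features order the sample independently. A typical observation is then about $N/d$ places from the end of some ordering. Cutting there gains about $\epsilon_i^2d/N$, whereas splitting on a bounded signal gains $O(N)$. The outlier wins when $|\epsilon_i|\gtrsim N/\sqrt d$, and about $N(N/\sqrt d)^{-p}=\Lambda$ errors are that large.

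This suggests comparing $\Lambda$ with $K$. For a general design the difficulty is that each cut brings new observations to the ends of the orderings, and the cuts themselves depend on the noise. We handle this by treating all possible paths at once.

**Definition 3.** (Heavy and light steps) A *path* of length $K$ is a sequence $[N]=t_0\supset t_1\supset\dots\supset t_K$ in which $t_k$ is a child of $t_{k-1}$ under some split. Step $k$ *removes* the other child $A_k=t_{k-1}\setminus t_k$. A *cell* is a set obtainable from $[N]$ by at most $K$ splits. Given $h>0$, a cell $A$ is *heavy* if $|S(A)|\ge h\sqrt{|A|}$. A step is *heavy* if it removes a heavy cell, and *light* otherwise.

**Proposition 4.** (Light steps on every path) *Assume $(T_p)$ with $1<p<2$ and $\sigma=1$. There are positive constants $\eta,c,N_0$, depending only on $p$, with $2c\le\eta\le\kappa/25$, for which the following holds. Let $N\ge N_0$ and $1\le K\le\log_2N$, and set*
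$$\ell=\log\frac K\Lambda,\qquad m=\Big\lfloor\frac{cK\ell}{\log N}\Big\rfloor,\qquad h=\sqrt N\,e^{-\eta\ell}.$$
*If $m\ge1$, then with probability at least $1-2N^{-\eta}$:*

*(a) every cell satisfies $|S(A)|\le N^{1/p+2\eta}$;*

*(b) every heavy cell has at most $N^{1-2\kappa+6\eta}$ points;*

*(c) every path of length $K$ has more than $m$ light steps.*

*Proof.* See Appendix B.

When neither child of a CART split is heavy, the noise contributes little to its gain. Proposition 4 therefore supplies $m$ levels at which the tree works on the signal.

## 4. Global Rankings under Heavy Tails

Define the *effective depth* and the complexity of the tree by
$$K_*=1+\frac{K\log_+(K/\Lambda)}{\log N},\qquad\zeta=\frac{2^K\log(Nd)}N,$$
where $\log_+=\max\{\log,0\}$. If $d\le N^{2-2/p-\delta}$ for a fixed $\delta>0$, then $K_*$ has order $K$.

**Theorem 5.** (Oracle inequality for ranking) *Assume $(T_p)$ and let $1\le K\le\log_2N$. The following bounds hold for every design and every $f$, with positive constants depending only on $p$.*

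*(i) If $1<p<2$, then*
$$\mathbb E\mathcal R_K\le C_p\Big[\inf_{g\in\mathcal G}\Big\{\|f-g\|_N+\frac{\|g\|_{\rm TV}}{\sqrt{K_*}}\Big\}+\sigma e^{-c_pK_*}+\sigma\zeta^{1-1/p}\Big].$$

*(ii) If $2<p\le\infty$, then*
$$\mathbb E\mathcal R_K^2\le32\inf_{g\in\mathcal G}\Big\{\|f-g\|_N^2+\frac{\|g\|_{\rm TV}^2}{K+3}\Big\}+C_p\sigma^2\zeta^{1-2/p}.$$

*Proof.* See Appendix C.

**Remark 6.** For an i.i.d. design, conditioning and Jensen's inequality give the same bounds with the population $L^2$ norm. By Markov's inequality, part (ii) then replaces $\varepsilon^{-4}$ in (1) by $\varepsilon^{-2}$ and removes the entropy term. Part (ii) is a short deduction from Klusowski and Tian (2024), included to cover the Gaussian setting. The new results are part (i) and the next theorem.

Fix a noise law with mean zero such that, for some $1<p<2$ and positive constants $c',C'$,
$$c'u^{-p}\le\mathbb P(|\epsilon|>u)\le C'u^{-p}\qquad(u\ge1).\tag3$$
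Student's $t_p$ law and the centered $p$-stable laws are examples. Let the errors be i.i.d. from this law and independent of an i.i.d. design with law $\mathbb P_X$ on $[0,1]^d$. Define
$$\mathcal R^*(N,d)=\inf_{K\ge1}\ \sup_{\mathbb P_X}\ \sup_{f\in\mathcal G,\ \|f\|_{\rm TV}\le1}\mathbb E\mathcal R_K,\qquad L=\log\Big(e+\frac{N^{p-1}\log N}{d^{p/2}}\Big).$$

**Theorem 7.** (Exact worst-case rate) *Under (3) there are positive constants $c_0,C_0,C$, depending only on the noise law, such that for all large $N$ and all $d\ge C_0\log N$,*
$$c_0L^{-1/2}\le\mathcal R^*(N,d)\le CL^{-1/2}.$$
*The upper bound holds for every $d\ge1$ and is attained at $K=\lfloor\frac12\log_2N\rfloor$. The lower bound already holds for binary features and linear signals.*

*Proof.* See Appendix D.

The depth attaining the rate does not depend on $p$ or $d$. Determining when $L\to\infty$ gives the threshold.

**Corollary 8.** (Dimension threshold) *Under (3), $\mathcal R^*(N,d_N)\to0$ if and only if*
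$$d_N=o\big(N^{2-2/p}\log^{2/p}N\big).$$

**Example 2.** (Student noise) For errors with $3/2$ degrees of freedom, Theorem 7 gives the following orders.

| Number of features $d$ | Order of $\mathcal R^*(N,d)$ |
|---|---|
| $N^{a}$, $0<a<2/3$ | $(\log N)^{-1/2}$ |
| $N^{2/3}$ | $(\log\log N)^{-1/2}$ |
| $N^{2/3}\log^{4/3}N$ or more | $1$ |

**Remark 9.** The threshold is a property of least-squares splitting on the raw responses. Suppose $|f|\le B$, and clip the responses at $\pm(B+\sigma b)$. Their means change by $O(\sigma b^{1-p})$, and hence so does $\mathbf T(r)$ for every $r$. Theorem 5(ii) applies to the clipped data. Letting $b$ and $K$ grow slowly gives consistent ranking whenever $\log d=o(N)$.

## 5. Discussion and Future work

Least-squares trees can rank consistently without a second moment, but only in limited dimension. For $p>2$ they tolerate $\log d=o(N)$. For $1<p<2$ the admissible number of features is sublinear in $N$. This matters for symbolic feature selection, the application in Luo and Li (2024), where composing operators quickly produces more features than observations.

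Several cases remain open. We have not determined the exact rates at $p=1$ or $p=2$, or for $d=o(\log N)$. The lower bound is a worst case over designs and concerns a prescribed depth. It does not cover a tree grown deep enough to remove all exposed outliers and then pruned.

# Appendices

## A. Proofs of Lemmas 1 and 2

For Lemma 1, write
$$\mathbf T(r_B)-\mathbf T(r)=\frac4{N(N-1)}\sum_{i<i'}\big(f_{r(i')}-f_{r(i)}\big)_+.$$
Since $v_{r(i)}\ge v_{r(i')}$, each summand is at most $|f_{r(i)}-v_{r(i)}|+|f_{r(i')}-v_{r(i')}|$. Each index occurs in $N-1$ pairs, which gives the claim.

For Lemma 2, expand each $g_j$ in its increments between consecutive values of coordinate $j$ on $t$. On $t$, this writes $g$ as a constant plus a combination of indicators of children, with absolute coefficients summing to at most $\sum_j{\rm TV}(g_j)$. The first inequality follows. The second follows from
$$\sum_{i\in A}(v_i-\bar v_t)=\sqrt{|A||A'|/|t|}\;\langle v,\psi\rangle.\qquad\blacksquare$$

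## B. Proof of Proposition 4

Choose $\eta>0$ so small that, with $\beta=14\eta/(2-p)$,
$$2\beta+25\eta\le\min\{\kappa,\,1-2\kappa\}.\tag4$$
The constant $c\le\eta/2$ is fixed in Step 6. The constants $C,C_1,C_2$ depend on $p$ and not on $c$, and $N$ is large in terms of $p$.

We have $K/\Lambda\le KN^{p-1}\le N$. Together with $m\ge1$ and $K\le\log_2N$, this gives
$$0<\ell\le\log N,\qquad d\le N^{2\kappa}K^{2/p},\qquad m\le cK,\qquad\ell\ge\frac{m\log2}{c}.\tag5$$
In particular,
$$4^m\le e^{\eta\ell}\le N^\eta,\qquad h\ge N^{1/2-\eta},\qquad2d\le N^{2\kappa+\eta}\le N.\tag6$$

**Step 1: directions and initial segments.** Each coordinate orders $[N]$ increasingly and decreasingly, with ties broken by index. Call these $2d$ orders *directions*, and call their nonempty initial segments *half-spaces*. There are at most $N^2$ half-spaces, one of which is $[N]$, and at most $N^{2K}$ cells.

Step $k$ of a path has the form $t_k=t_{k-1}\cap H_k$, $A_k=t_{k-1}\cap H_k^c$. Here $H_k$ is a half-space, and $H_k^c$ is an initial segment in a direction that we denote by $j_k$. The sets $A_k$ are disjoint.

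Suppose some steps are *marked*. Let $B$ be the intersection of the $H_l$ over the marked steps $l<k$, with $B=[N]$ if there are none. Then $B$ contains $t_{k-1}$ and is disjoint from $A_l$ for each marked $l<k$. Hence
$$A_k\subseteq B\cap H_k^c\subseteq A_k\cup\bigcup_{l<k\text{ unmarked}}A_l.\tag7$$
The middle set is an initial segment of $B$ in direction $j_k$.

**Step 2: heavy cells contain large errors.** Condition $(T_p)$ gives, for $b>0$,
$$\mathbb E\epsilon_i^2\mathbf 1\{|\epsilon_i|\le b\}\le Cb^{2-p},\qquad\mathbb E|\epsilon_i|\mathbf 1\{|\epsilon_i|>b\}\le Cb^{1-p}.\tag8$$
Fix $b\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ every cell satisfies
$$\Big|\sum_{i\in A}\epsilon_i\mathbf 1\{|\epsilon_i|\le b\}\Big|\le C\big(|A|b^{1-p}+b\log^2N\big).\tag9$$
The variance term in Bernstein's inequality is, up to a constant, the geometric mean of the two terms shown.

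With probability at least $1-N^{-\eta}$, all $|\epsilon_i|\le N^{1/p+\eta}$. Then (9) with $b=N^{1/p+\eta}$ proves (a). A heavy cell has $|A|\le S(A)^2/h^2$, which proves (b).

Put
$$\beta_u=\beta+u\eta,\qquad a_u=N^{1-2\kappa-\beta_u},\qquad b_u=N^{-2\eta}\sqrt{Na_u}\qquad(0\le u\le J),$$
where $J$ is the first index with $a_J<1$. It depends only on $p$, and $b_u\ge N^{1/2-3\eta}\ge1$. We also have
$$\mathbb P(|\epsilon_i|>b_u)\le N^{-1+p\beta_u/2+4\eta}.\tag{10}$$

A heavy cell, and any step removing it, has *class* $0$ if $|A|>a_0$, and class $u\ge1$ if $a_u<|A|\le a_{u-1}$. Assume (9) also for $b_0,\dots,b_J$. For a cell of class $u$, (6) and (b) give
$$b_u\le N^{-\eta}h\sqrt{|A|},\qquad|A|\le N^{-\kappa+4\eta}h\sqrt{|A|}.$$
Thus the right side of (9) with $b=b_u$ is at most $\frac12h\sqrt{|A|}$, and so
$$\Big|\sum_{i\in A}\epsilon_i\mathbf 1\{|\epsilon_i|>b_u\}\Big|\ge\tfrac12h\sqrt{|A|}.\tag{11}$$
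In particular, $A$ contains a point with $|\epsilon_i|>b_u$.

In the remaining steps we exclude further events of small probability, none of which depends on a particular path. We then show that no path of length $K$ with at most $m$ light steps can exist. For such a path, let $z_u$ be its number of steps of class $u$.

**Step 3: the classes $u\ge1$.** Fix a list of $w\le K$ half-spaces, and let $B_0=[N],B_1,\dots,B_w$ be its successive intersections. Take the first $\lfloor Ka_{u-1}\rfloor$ points of each $B_s$ in each direction, or all of $B_s$ if it is smaller. By (5), the union $E$ of these sets has size at most
$$(K+1)\cdot2d\cdot Ka_{u-1}\le N^{1-\beta_u+2\eta}.$$
By (10), the expected number of $i\in E$ with $|\epsilon_i|>b_u$ is at most $N^{-\beta_u(1-p/2)+6\eta}\le N^{-\eta}$. By independence, the probability of at least $z$ such points is at most $N^{-\eta z}$.

Take $z=2(w+1)/\eta$, and sum over the at most $N^{2w}$ lists and over $w$ and $u$. Outside an event of probability $1/N$, every such $E$ contains fewer than $2(w+1)/\eta$ of these points.

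In the path, mark the steps that are light or of class less than $u$, and let $w_u$ be their number. Each unmarked step removes at most $a_{u-1}$ points. By (7), all removed cells of class $u$ lie in the set $E$ built from the marked half-spaces. These cells are disjoint, so (11) gives $z_u\le2(w_u+1)/\eta$. Since $w_{u+1}=w_u+z_u$, $w_1\le m+z_0$ and $w_{J+1}=K$, we obtain
$$K\le(1+2/\eta)^J(1+m+z_0).\tag{12}$$

**Step 4: a round-robin allocation.** Now mark only the light steps, and pad their list of half-spaces to length $m$ with copies of $[N]$. There are at most $N^{2m}$ such lists. The following objects depend only on the list and the design.

Let $B_0,\dots,B_m$ be the successive intersections. Let $P_j$ be the union over $s$ of the first $\lfloor N^{1-2\kappa+7\eta}\rfloor$ points of $B_s$ in direction $j$. By (b) and (7),
$$|P_j|\le N^{1-2\kappa+8\eta},\qquad A_k\subseteq P_{j_k}\ \text{ for every heavy step }k.\tag{13}$$

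For each $s$, distribute $B_s$ among the directions in rounds. In every round the directions take turns in a fixed order, each taking its first point that is still unallocated. Let $Q_{s,j}$ be the set taken by direction $j$, and let $\rho_s(i)$ be the round in which $i$ is taken. Then:

- For fixed $s$, the sets $Q_{s,j}$ are disjoint.
- There are at most $N/d$ rounds, each allocating at most $2d$ points.
- In *every* direction $j$, the point $i\in B_s$ is preceded by at least $\rho_s(i)-1$ points of $Q_{s,j}$. This holds because $i$ was available throughout the earlier rounds.

Write $j\to j'$ if $|P_j\cap Q_{s,j'}|>a_0$ for some $s$. By disjointness, each $j$ has at most $(m+1)|P_j|/a_0\le N^{\beta+9\eta}$ successors.

Call a point *large* if $|\epsilon_i|>b_0$. We divide the steps $k$ of class $0$ into three types.

- The step is *linked* if $j_l\to j_k$ for some earlier step $l$ of class $0$.
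- It is *double* if it is not linked and $A_k$ contains at least two large points.
- It is *isolated* otherwise.

Let $z'$ be the number of isolated steps and put $z''=z_0-z'$.

**Step 5: linked and double steps.** By (10) and (13), the expected number of large points in any $P_j$ is at most $\pi=N^{-2\kappa+\beta+12\eta}$.

Record the steps of class $0$ in order. For each, record its type and direction. For a linked step also record one large point of $A_k$, and for a double step record two. The recorded points are distinct and lie in the corresponding sets $P_j$.

Fix the list and the sequence of types. We bound the expected number of possible records in which all recorded points are large, using independence. An isolated entry contributes a factor of at most $2d\le N$. A linked entry contributes at most $KN^{\beta+9\eta}\pi$, since its direction is a successor of an earlier one. A double entry contributes at most $2d\pi^2$. By (4) and (6), the last two factors are at most
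$$N^{-2\kappa+2\beta+25\eta}\le N^{-\kappa}.$$
The expected number of records is therefore at most $N^{z'-\kappa z''}$.

There are at most $3^{K+1}\le N^2$ sequences of types and $N^{2m}$ lists. Summing over those with $\kappa z''>z'+2m+3$ shows that, outside an event of probability $1/N$,
$$\kappa z''\le z'+2m+3.$$
Together with (12) and $m\ge1$, this gives
$$K\le C_1(m+z').\tag{14}$$

**Step 6: isolated steps.** Let step $k$ be isolated and preceded by $s$ light steps. By (11), $A_k$ contains exactly one large point $i$, and $|\epsilon_i|\ge\frac12h\sqrt{|A_k|}$.

At least $\rho_s(i)-1$ points of $Q_{s,j_k}$ precede $i$ in direction $j_k$. By (7), each lies in $A_k$ or in a cell $A_l$ removed by an earlier heavy step. Each such $A_l$ contains at most $a_0$ of them. For a positive class this holds because $|A_l|\le a_0$. For class $0$ it holds because $A_l\subseteq P_{j_l}$ and step $k$ is not linked. Hence
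$$\rho_s(i)\le|A_k|+Ka_0.$$

Put $\phi(\rho)=a_0$ for $\rho\le2Ka_0$, and $\phi(\rho)=\rho/2$ otherwise. Then $|A_k|\ge\phi(\rho_s(i))$. It follows that $z'\le|W|$, where
$$W=\Big\{i:\ |\epsilon_i|\ge\tfrac12h\sqrt{\phi(\rho_s(i))}\ \text{ for some $s$ with }i\in B_s\Big\}.$$
For a fixed list, $|W|$ is a sum of independent indicators. Summing the tail bound over the rounds gives
$$\mathbb E|W|\le C(m+1)\,d\,h^{-p}\Big(Ka_0^{1-p/2}+(N/d)^{1-p/2}\Big).$$
By (5), $N/d\ge a_0N^{\beta}K^{-2/p}$, so the second term dominates. Moreover,
$$d\,h^{-p}(N/d)^{1-p/2}=\Lambda e^{p\eta\ell}=Ke^{-(1-p\eta)\ell},$$
and $m+1\le e^{\eta\ell}$ by (6). Thus $\mathbb E|W|\le C_2Ke^{-\ell/2}$.

Put $\delta=1/(4C_1)$. Choose $c\le\min\{\eta/2,\delta/12\}$ so small that $\ell\ge(\log2)/c$ implies $eC_2/\delta\le e^{\ell/4}$. Chernoff's inequality and $K\ell\ge m(\log N)/c$ then give
$$\mathbb P(|W|\ge\delta K)\le\big(eC_2e^{-\ell/2}/\delta\big)^{\delta K}\le e^{-\delta K\ell/4}\le N^{-3m}.$$
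Outside an event of probability $1/N$, we therefore have $|W|<\delta K$ for every list. Since also $m\le cK\le\delta K$, inequality (14) yields $K\le K/2$. This contradiction proves (c).

The excluded events have total probability at most $N^{-\eta}+(J+5)/N\le2N^{-\eta}$. $\blacksquare$

## C. Proof of Theorem 5

By scaling we take $\sigma=1$. Fix $g\in\mathcal G$ and write $V=\|g\|_{\rm TV}$. Trees of depth at most $K$ induce at most $(Nd)^{2^K}$ partitions of $[N]$. In both parts we write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'_i$ is the centered version of $\epsilon_i\mathbf 1\{|\epsilon_i|\le b\}$ and $b=\zeta^{-1/p}$.

**Part (i).** Use the notation of Proposition 4. If $N<N_0$ or $m<1$, then $K_*\le C_p$ and (2) proves the claim. Otherwise $K_*\le3m/c$. By Lemma 1,
$$\mathcal R_K\le4\|f-\Pi f\|_N+4\|\Pi\epsilon\|_1.\tag{15}$$

*The noise term.* We have $N\|\Pi\epsilon\|_1=\langle\epsilon,v\rangle$ for a sign vector $v$ that is constant on the leaves. The logarithm of the number of possible vectors $v$ is at most $CN\zeta$. Apply Bernstein's maximal inequality to $\epsilon'$ and the triangle inequality to $\epsilon''$. With (8), this gives
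$$\mathbb E\|\Pi\epsilon\|_1\le C\big(\sqrt{b^{2-p}\zeta}+b\zeta+b^{1-p}\big)=3C\zeta^{1-1/p}.\tag{16}$$

*The approximation term.* Work on the event of Proposition 4. We explore part of the CART tree in $m$ stages, starting with the root as the only live node. In each stage, process every live node as follows.

1. While the CART split of the current node has a heavy child, discard one such child and move to the other.
2. If the current node admits no split, retire it.
3. Otherwise neither child is heavy, and we call the node *ready*.

The stage ends by splitting all ready nodes and making their children live.

The path to any current node has at most $m$ light steps. By (c), its length never reaches $K$, so the depth limit never interrupts the exploration.

Each stage has at most $2^{m-1}$ ready nodes. Every discarded cell branches off a path to one of at most $2^m$ final live or retired nodes. By (b) and (6), the discarded fraction of the sample is at most
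$$2^mKN^{-2\kappa+6\eta}\le2^mN^{-\eta}\le2^{-m}.$$

For a node $t$ put
$$e_t={\rm Var}_t(f)-\frac2{|t|}\sum_{i\in t}(f_i-g_i)^2.$$
Expanding ${\rm Var}_t(f-g)$ gives $e_t\le2{\rm Cov}_t(f,g)$. The bound ${\rm Var}_t(f)\le2{\rm Var}_t(g)+2{\rm Var}_t(f-g)$ gives $e_t\le2{\rm Var}_t(g)\le V^2/2$. At a retired node $g$ is constant, so $e_t\le0$.

Let $t$ be ready, with CART split $\psi_t$ and children $A,A'$. Then
$$\langle\epsilon,\psi_t\rangle^2\le\frac{S(A)^2}{|A|}+\frac{S(A')^2}{|A'|}\le2h^2.$$
For the children $A,A'$ of any split of $t$, part (a) gives
$$\Big|\sum_{i\in A}(\epsilon_i-\bar\epsilon_t)\Big|=\Big|\frac{|A'|}{|t|}S(A)-\frac{|A|}{|t|}S(A')\Big|\le N^{1-\eta}.$$
Apply Lemma 2 to $y$ and to $\epsilon$, and recall that $\psi_t$ maximizes $|\langle y,\psi\rangle|$. We obtain
$$|t|e_t\le V\sqrt{|t|}\,\big(|\langle f,\psi_t\rangle|+\sqrt2h\big)+2VN^{1-\eta}.\tag{17}$$

Let $\mathcal E_s=N^{-1}\sum_t|t|e_t$, where the sum runs over the partition into live, retired and discarded nodes after stage $s$. Refining a partition cannot increase this quantity, and splitting $t$ lowers it by $\langle f,\psi_t\rangle^2/N$.

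Consider the partition just before the ready nodes of stage $s$ are split. Its retired and discarded nodes contribute at most $2^{-m}V^2$. Sum (17) over its ready nodes and use the Cauchy–Schwarz inequality. This gives
$$\mathcal E_s\le V\sqrt{\mathcal E_{s-1}-\mathcal E_s}+V\big(2^{m/2}e^{-\eta\ell}+2^mN^{-\eta}\big)+2^{-m}V^2.$$
By (6), the last two terms sum to at most $\omega=2^{-m}(2V+V^2)$.

If $V=0$, then $\mathcal E_m\le0$. Otherwise $u_s=(\mathcal E_s-\omega)/V^2$ satisfies
$$u_s+(u_s)_+^2\le u_{s-1},\qquad u_0\le\tfrac12.$$
Since $\frac2{s+2}+\frac4{(s+2)^2}\ge\frac2{s+1}$, induction gives $u_s\le2/(s+2)$. The CART partition refines the explored one, so in both cases
$$\|f-\Pi f\|_N^2\le2\|f-g\|_N^2+\mathcal E_m\le2\|f-g\|_N^2+\frac{3V^2}m+2^{-m}.\tag{18}$$

The event of Proposition 4 fails with probability at most $2N^{-\eta}\le2\cdot4^{-m}$, and there we use (2). Combining this with (15), (16), (18) and $m\ge cK_*/3$ proves (i).

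**Part (ii).** Theorem 4.2 of Klusowski and Tian (2024) states that, for any data, the depth-$K$ CART fit satisfies
$$\|y-\hat f\|_N^2\le\|y-g\|_N^2+\frac{V^2}{K+3}.$$
Their trees also stop at nodes with constant responses, which does not change the fit.

Let $\Pi^+$ be the orthogonal projection onto the span of $f$ and the leaf indicators. This span contains $\hat f-f$, so
$$\frac2N\langle\epsilon,\hat f-f\rangle\le\frac12\|\hat f-f\|_N^2+2\|\Pi^+\epsilon\|_N^2.$$
Expanding the squares and using $\mathbb E\langle\epsilon,f-g\rangle=0$ gives
$$\mathbb E\|\hat f-f\|_N^2\le2\|f-g\|_N^2+\frac{2V^2}{K+3}+4\,\mathbb E\|\Pi^+\epsilon\|_N^2.$$

The unit sphere of each possible span has a $1/2$-net of size at most $5^{2^K+1}$. For $p=\infty$, a union bound over these nets gives $\mathbb E\|\Pi^+\epsilon\|_N^2\le C\zeta$. For finite $p>2$, apply that bound to the bounded errors $\epsilon'$ and use $\mathbb E(\epsilon_i'')^2\le C_pb^{2-p}$. This gives
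$$\mathbb E\|\Pi^+\epsilon\|_N^2\le C_p(b^2\zeta+b^{2-p})=2C_p\zeta^{1-2/p}.$$
Finally, $\mathcal R_K^2\le16\|\hat f-f\|_N^2$ by Lemma 1. $\blacksquare$

## D. Proof of Theorem 7

**Upper bound.** Condition (3) implies $(T_p)$ for some $\sigma$. Take $K=\lfloor\frac12\log_2N\rfloor$, so that $K_*\asymp L$. If $\Lambda>\log N$, then $L$ is bounded and (2) suffices. Otherwise $d\le N$ for large $N$, and $\zeta\le2N^{-1/2}\log N$. Since $L=O(\log N)$, Theorem 5(i) with $g=f$ gives the claim.

For the lower bound we construct a design and a signal for each $K$. Unused coordinates are constant.

**Step 1: deep trees.** Suppose $K\ge s=\lceil\log_2N\rceil$. Take $s$ independent uniform binary features and let $f$ be the first one. A path cannot split twice on the same feature, so every leaf contains a single design value.

With probability at least $\frac14(1-2/N)^{N-2}\ge e^{-2}/4$, we have $f_1=1$, $f_2=0$, and neither $x_1$ nor $x_2$ is repeated in the sample. Their fitted values are then $y_1$ and $y_2$. By exchangeability and the formula in Appendix A,
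$$\mathbb E\mathcal R_K\ge e^{-2}\,\mathbb P(\epsilon_2-\epsilon_1>1)>0.$$
This suffices because $L\ge1$. From now on $K\le\log_2N$.

**Step 2: the design.** Put $\alpha=\min\{\kappa,1-2\kappa\}/3$. Fix a multiple $q$ of $512$ with $\alpha q/\log q\ge1000$, and set
$$C_0=\frac{2\alpha q}{\log q},\qquad k_0=\Big\lfloor\frac{\alpha\log N}{\log q}\Big\rfloor,\qquad k=\min\{k_0,\lceil C_3L\rceil\},\qquad D=\big\lfloor\min\{d/2,N^{2\kappa+\alpha}\}\big\rfloor.$$
The constant $C_3\ge1$ is chosen in Step 4. We have $kq+D\le d$, $q^k\le N^\alpha$ and $q^kD\le N^{1-\alpha}$.

Let $(Z,U)$ be uniform on $[q]^k\times[D]$. The features are the indicators $\mathbf 1\{Z_a=z\}$ and $\mathbf 1\{U=u\}$. We call splits on them *signal splits* and *block splits*, respectively. Put
$$F=\sum_{a=1}^k(-1)^{Z_a},\qquad f=\frac F{kq}.$$
Then $f$ is linear in the features, $\|f\|_{\rm TV}\le1$ and $|f|\le1$.

By Chernoff's inequality, with probability tending to one every value of $(Z,U)$ occurs between one half and twice its expected number of times. Condition on such a design.

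**Step 3: few signal splits force a large regret.** View the fitted tree as a decision tree on $[q]^k\times[D]$. In this step the tree is fixed, and expectations are over fresh draws of $(Z,U)$. Let $\Xi$ be the expected number of signal splits on the path of such a draw. We claim that if
$$\Xi\le kq/256,\tag{19}$$
then the regret, averaged over the ordering of ties, is at least $1/(16q\sqrt k)$.

Every node is a product set. The conditional mean of $F$ along the path is a martingale, with terminal value $\bar F=\mathbb E[F\mid\text{leaf}]$. Block splits do not move it. Suppose a split asks whether $Z_a=z$ when $r\ge2$ values of $Z_a$ remain. The answer is yes with probability $1/r$, and the increment has variance at most $4/(r-1)\le8/r$. Thus ${\rm Var}(\bar F)$ is at most eight times the expected number of yes answers to signal splits.

The expected number of yes answers with $r>q/2$ is at most $2\Xi/q$. A yes answer with $r\le q/2$ occurs at most once for each $a$, and it follows at least $q/2$ splits on $Z_a$. The expected number of these is also at most $2\Xi/q$. Hence ${\rm Var}(\bar F)\le32\Xi/q\le k/8$.

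Let primes denote an independent draw. Since $\hat f$ is constant on leaves,
$$\mathbb E\big[(F-F')\,{\rm sgn}(\hat f-\hat f')\big]\le\mathbb E|\bar F-\bar F'|\le\sqrt k/2.$$
The variable $F-F'$ is a sum of $2k$ independent signs. Its second and fourth moments and Hölder's inequality give $\mathbb E|F-F'|\ge\sqrt{2k/3}$.

The regret averaged over ties equals
$$\frac1{N(N-1)}\sum_{i,i'}\Big(|f_i-f_{i'}|-(f_i-f_{i'})\,{\rm sgn}(\hat f_i-\hat f_{i'})\Big).$$
Its summands are nonnegative. By the lower bound on the counts, it is at least one quarter of its population counterpart. It is therefore at least
$$\frac{(\sqrt{2/3}-1/2)\sqrt k}{4kq}\ge\frac1{16q\sqrt k},$$
as claimed.

Since $k\le2C_3L$, it remains to prove (19) with probability tending to one. If $k=k_0$, it follows from $\Xi\le K\le\log_2N\le k_0q/256$.

**Step 4: outliers use up the depth.** Suppose $k=\lceil C_3L\rceil<k_0$. The definitions of $D$ and $L$ give
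$$D^{p/2}N^{1-p}\ge\tfrac14e^{-L}\log N.\tag{20}$$
Here $L\le k_0\le\alpha\log N$ and $p-1\ge3\alpha$, so $D\ge N^\alpha$. We use two events concerning the noise.

*First event.* For each $z\in[q]^k$, the average of $|\epsilon_i|$ over the observations with $Z=z$ is at most $\mathbb E|\epsilon|+1$.

The von Bahr–Esseen inequality states that $\mathbb E|\sum\xi_i|^{p'}\le2\sum\mathbb E|\xi_i|^{p'}$ for independent centered variables and $1\le p'\le2$. Take $p'=(1+p)/2$. Markov's inequality and a union bound show that the first event fails with probability $O(N^{\alpha-(1-\alpha)(p'-1)})$. This tends to zero because $\alpha<(p-1)/(p+1)$. Put $M=8(\mathbb E|\epsilon|+2)$.

*Second event.* Let $\Gamma\subseteq[q]^k$ be a nonempty product set with $\mathbb P(Z\in\Gamma)\le e^{-k/512}$, and put $n=N\,\mathbb P(Z\in\Gamma)$. Let $\Gamma_u$ be the set of observations with $Z\in\Gamma$ and $U=u$. Its size lies in $[n/(2D),2n/D]$. Call $u$ *outlying* for $\Gamma$ if
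$$|S(\Gamma_u)|\ge(4M+4)\,n/\sqrt D.$$
The second event is that every such $\Gamma$ has more than $K$ outlying values.

Let $\tilde\epsilon$ be an independent copy of the noise. Symmetrization, Lévy's inequality and (3) give, for a fixed set $A$ and $x\ge1$,
$$\mathbb P(|S(A)|\ge x)\ge\tfrac14\,\mathbb P\Big(\max_{i\in A}|\epsilon_i-\tilde\epsilon_i|\ge2x\Big)\ge c_1\min\{1,|A|x^{-p}\}.$$
This applies to the threshold above, since $n\ge D$. The number of outlying values is a sum of independent indicators. By (20), its mean is at least
$$c_2\min\{D,\ D^{p/2}n^{1-p}\}\ge c_3\min\big\{N^\alpha,\ e^{(p-1)k/512-L}\log N\big\}.$$
The constant $c_3$ does not depend on $C_3$. Since $k\ge C_3L$ and $L\ge1$, we can choose $C_3$ so that this mean is at least $8(C_0+1)\log N$ for large $N$. By Chernoff's inequality, the count is at most $K$ with probability at most $N^{-C_0-1}$. There are at most $2^{kq}\le N^{C_0}$ product sets, so the second event fails with probability at most $1/N$.

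Assume both events. Consider a node $t$ of depth less than $K$, reached through exactly $kq/512$ signal splits and with no yes answer to a block split. Each signal split multiplies the probability of the $Z$-part of the node by at most $1-1/q$. Hence
$$t=\bigcup_{u\in I}\Gamma_u$$
for a set $\Gamma$ as above, with $|I|\ge D-K\ge D/2$. In particular $|t|\le2n$.

For each $z\in\Gamma$, the node keeps at least one eighth of the observations with $Z=z$. By the first event, the mean response on $t$, and on each child of a signal split, is at most $M$ in absolute value. Every signal split therefore has
$$|\langle y,\psi\rangle|\le M\sqrt{2n}.$$
By the second event, $I$ contains an outlying value $u$. Splitting off $\Gamma_u$ gives
$$|\langle y,\psi\rangle|\ge\sqrt{|\Gamma_u|}\,|\bar y_{\Gamma_u}-\bar y_t|\ge\frac{|S(\Gamma_u)|}{\sqrt{2n/D}}-(M+1)\sqrt{2n}\ge(M+1)\sqrt{2n}.$$
So CART makes a block split at $t$, whatever its rule for ties.

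A path can thus contain more than $kq/512$ signal splits only if it answers yes to a block split. For a fresh draw this has probability at most $K/(D-K)$. Therefore, for large $N$,
$$\Xi\le\frac{kq}{512}+\frac{K^2}{D-K}\le\frac{kq}{256}.$$
This is (19). All failure probabilities above tend to zero uniformly in $d$ and $K$, which completes the proof. $\blacksquare$
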